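\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E_\theta}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A sharp logarithmic law for semi-discrete variational problems with many transport terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variational problems in which a free probability measure on the plane is compared, through quadratic optimal transport, with $m$ given densities. We ask how much is lost by restricting this measure to $N$ optimally placed points. The natural scale for the loss is $\cD/N$, where $\cD$ is an explicit integral of Jacobians. We prove that, as $N\to\infty$, the worst possible ratio of the loss to this scale is $(\frac1{4\pi}+o(1))\log m$ for large $m$. The constant is that of the random matching problem, although both the points and their weights are optimized. The lower bound follows from a new irregularity theorem: every periodic discrete measure of unit density has an image, under an area-preserving linear map of condition number at most $K$, whose quadratic transport cost to Lebesgue measure is at least $(\frac1{4\pi}-o(1))\log K$ per unit area.
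\end{abstract}

\section{Introduction}

Many equilibrium and interpolation problems ask for a probability measure $\nu$ that minimizes an optimal transport cost plus a further functional $F(\nu)$. Such a problem becomes finite dimensional once $\nu$ is required to live on a finite set $Y$. Cances, Nenna, Omarov and Pass \cite{CNOP} regularize the resulting semi-discrete problem and solve it by an ordinary differential equation. In their work $Y$ is part of the data, and in most of their experiments it is drawn at random.

In this paper we ask what the restriction to $N$ points costs when the points are placed as well as possible. We take $F$ to consist of further transport terms, so that the objective is
\begin{equation}\label{eq:J}
J(\nu)=\sum_{i=1}^m\lambda_iW_2^2(\rho_i,\nu)\ .
\end{equation}
This includes the following problems.
\begin{itemize}
\item For $m=1$ it is optimal quantization. In the plane the loss is asymptotic to $\frac5{18\sqrt3}(\int\sqrt{\rho_1})^2/N$, and the constant comes from the hexagonal lattice \cite{FT,GL}.
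\item For $m=2$ it is the fourth example of \cite{CNOP}. It describes a discrete displacement interpolant \cite{McCann}, or a hedonic market with $N$ contracts.
\item For general $m$ it is the Wasserstein barycenter problem \cite{AC}, or a market in which each contract is signed by a team drawn from $m$ populations \cite{CE}.
\end{itemize}

Near a point of the continuous minimizer, the $i$-th term of \eqref{eq:J} measures the discretization error by its own quadratic form $A_i$. Taken alone, it would be served by a hexagonal lattice adapted to $A_i$, at a cost depending only on $\det A_i$. However, all the terms must use the same points and the same weights. Can they always do so at the price of a bounded factor? We show that in the plane they cannot, and we find the exact growth of the factor with $m$.

Earlier work on discretized barycenters concerns algorithms and their convergence \cite{COO}, or sample complexity for fixed $N$ \cite{PPC}. Sharp planar bounds for a single quadratic form are found in \cite{FT,BPT}. The results closest to ours come from two other directions. For $N$ independent uniform points in the unit square with equal weights, the expected squared distance to Lebesgue measure is of order $\log N/N$ \cite{AKT}. The constant $\frac1{4\pi}$ was predicted by the method of \cite{CLPS} and proved in \cite{AST}. For arbitrary point sets, Fourier methods give lower bounds on discrepancy \cite{Beck,Mont}, and a set meeting every convex body of area one meets some of them in arbitrarily many points \cite{SSW}.

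Fourier methods bound the $H^{-1}$ norm from below. This does not bound $W_2$ from below unless the density is controlled \cite{HL}. The obstruction matters here: for a lattice, the logarithm comes entirely from rare forms in which the points gather on widely spaced lines. We show that on most scales this is the only way to leave the linear regime. For measures varying in one direction, $W_2$ and $H^{-1}$ agree exactly, and so the linear constant survives.

\subsection*{Contributions}
\begin{enumerate}
\item \textbf{An irregularity theorem for $W_2$.} No weighted periodic point set is close to Lebesgue measure for all quadratic forms of determinant one. We prove a logarithmic lower bound with constant $\frac1{4\pi}$, with no assumption on the spacing or the weights (Theorem~\ref{thm:irr}).
\item \textbf{Structure of large fluctuations.} For most eccentricities, large averages over thin rectangles are locally one-dimensional (Lemma~\ref{lem:ridge}). Very large averages carry little variance (Lemma~\ref{lem:tail}).
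\item \textbf{The sharp cost of discretization.} Lattices give a matching upper bound for all bounded, compactly supported densities (Theorem~\ref{thm:upper}). The worst-case normalized loss is therefore $(\frac1{4\pi}+o(1))\log m$ (Theorem~\ref{thm:main}).
\end{enumerate}

\subsection*{Organization}
Section~\ref{sec:prelim} states the problem and collects three lemmas. Section~\ref{sec:irr} proves the irregularity theorem, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:ex} constructs extremal examples and deduces the main theorem.

\section{Problem Statement and Preliminary Results}\label{sec:prelim}

Let $\rho_1,\dots,\rho_m$ be probability measures on $\R^2$ with bounded, compactly supported densities, and let the weights $\lambda_i>0$ sum to one. By \cite{AC}, $J$ has a unique minimizer $\bar\nu$, with a bounded, compactly supported density $f$. Moreover, there are convex functions $\varphi_i:\R^2\to\R$ with $(\nabla\varphi_i)_\#\bar\nu=\rho_i$ such that
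\[
\sigma(z):=|z|^2-2\sum_i\lambda_i\varphi_i(z)\ge0\ ,\qquad \sigma=0\quad\bar\nu\text{-a.e.}
\]
The Alexandrov Hessians satisfy $\sum_i\lambda_iD^2\varphi_i=I$ and, by \cite{McCann}, $\det D^2\varphi_i=f/\rho_i(\nabla\varphi_i)>0$, both $\bar\nu$-a.e. Set
\[
\mathsf d=\sum_i\lambda_i\sqrt{\det D^2\varphi_i}\in(0,1]\ ,\qquad
\cD=\Big(\int\sqrt{f\,\mathsf d}\Big)^2\ .
\]
For $m=1$ this is $(\int\sqrt{\rho_1})^2$. We study
\begin{equation}\label{eq:kappa}
\boxed{E_N=\inf_{|Y|\le N}\ \min_{\nu\in\mathcal P(Y)}J(\nu)-J(\bar\nu)\ ,\qquad
\kappa_m=\sup_{(\rho_i,\lambda_i)_{i\le m}}\ \limsup_{N\to\infty}\frac{NE_N}{\cD}\ .}
\end{equation}

The lower bound is proved for periodic measures. For functions and measures that are periodic under some lattice, $\av\xi$ and $\av{\xi,\omega}$ denote the integrals of $\xi\,dy$ and $\xi\,d\omega$ per unit area. We write $\|\xi\|_2^2=\av{|\xi|^2}$, $\bar\omega=\av{1,\omega}$ and $\omega=\sum_k\hat\omega(k)e^{ik\cdot y}$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

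A positive periodic measure $\nu$ is \emph{admissible} if $\av{1,\nu}=1$ and $\nu$ is purely atomic, with at most one atom per unit area on average. Its cost is
\[
\cW(\nu)=\inf\{\av{|u|^2}:\ u\text{ periodic},\ (\mathrm{id}+u)_\#\Leb=\nu\}\ .
\]
For $g\in SL_2(\R)$, the image measure $g\nu$ is again admissible.

For a bounded continuous function $\xi$, put
\[
q_\xi(y)=\sup_{u\in\R^2}\big[2\xi(y+u)-2\xi(y)-|u|^2\big]\ .
\]
Then $0\le q_\xi\le4\|\xi\|_\infty$, and only vectors with $|u|^2\le4\|\xi\|_\infty$ matter in the supremum. For periodic $\xi$ let $\cH(\xi)=\av{q_\xi}$. The definitions give
\begin{equation}\label{eq:dual}
\cW(\nu)\ge2\av{\xi,\nu-1}-\cH(\xi)\ ,\qquad \cH(e^{t\Delta}\xi)\le\cH(\xi)\ .
\end{equation}
A \emph{ridge function} is a function of one linear coordinate $y\cdot v$. The first lemma is a dual form of the identity between $W_2$ and $H^{-1}$ on the line.

\begin{lem}\label{lem:1d}
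If $\xi$ is a Lipschitz ridge function and $|\xi|\le H$, then $\int_{B_R}q_\xi\le\int_{B_{R+2\sqrt H}}|\nabla\xi|^2$ for all concentric balls of these radii.
\end{lem}
\begin{proof}
Work on each chord of $B_R$ parallel to $v$, lengthened by $2\sqrt H$ at both ends, and extend $\xi$ by constants. It then suffices to prove $\int_\R q_\xi\le\int_\R\xi'^2$ when $\xi'$ has compact support.

A maximizer $Z(y)$ of $z\mapsto2\xi(z)-|z-y|^2$ is nondecreasing in $y$, and equals $y$ for large $|y|$. Let $U$ be the set of pairs $(x,y)$ with $x$ strictly between $y$ and $Z(y)$. By monotonicity, the section of $U$ at fixed $x$ is an interval with endpoint $x$. Let $a(x)$ be its length. Integrating $2|x-y|$ over $U$ in both orders gives $\int a^2=\int(Z(y)-y)^2dy$. Hence $\int q_\xi\le2\int|\xi'|a-\int a^2\le\int\xi'^2$.
\end{proof}

The next lemma allows us to add test functions living on separated scales. Its proof uses the Alexandrov--Bakelman--Pucci contact set.

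\begin{lem}\label{lem:add}
Let $\xi,\zeta$ be smooth functions with the same periods, and let $0<\eps<\frac12$. Then
\[
\cH(\xi+(1-\eps)\zeta)\le\cH(\xi)+\cH(\zeta)+C\|\zeta\|_2\|D^2\xi\|_2+C\eps^{-2}\|\zeta\|_\infty\|D^2\xi\|_2^2\ .
\]
\end{lem}
\begin{proof}
Let $\Gamma$ be the set of $z$ such that $\xi(x)\le\xi(z)+\nabla\xi(z)\cdot(x-z)+\frac\eps2|x-z|^2$ for all $x$. The map $z\mapsto z-\nabla\xi(z)/\eps$ sends $\Gamma$ onto $\R^2$. Its Jacobian $j_\eps$ is nonnegative on $\Gamma$ and has mean one, so $\av{j_\eps\one_{\Gamma^c}}\le0$. Since $j_\eps\ge\frac12-C\eps^{-2}|D^2\xi|^2$, we obtain
\begin{equation}\label{eq:abp}
\av{\one_{\Gamma^c}}\le C\eps^{-2}\|D^2\xi\|_2^2\ .
\end{equation}
Write $Q\xi=2\xi+q_\xi$. If $z\in\Gamma$ and $y=z-\nabla\xi(z)$, then
\[
2\xi(x)-|x-y|^2\le Q\xi(y)-(1-\eps)|x-z|^2\quad\text{for all }x\ ,
\]
with equality at $x=z$. Thus $z\mapsto y$ is injective on $\Gamma$, and $Q(\xi+(1-\eps)\zeta)(y)\le Q\xi(y)+(1-\eps)Q\zeta(z)$. For all other $y$ we use the upper bound $Q\xi(y)+2\|\zeta\|_\infty$. These other points have density $\av{j_1\one_{\Gamma^c}}$, where $j_1=1-\Delta\xi+\det D^2\xi$. Changing variables gives
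\[
\av{Q(\xi+(1-\eps)\zeta)}\le\av{Q\xi}+(1-\eps)\av{j_1Q\zeta}+4\|\zeta\|_\infty\av{|j_1|\one_{\Gamma^c}}\ .
\]
The last term is controlled by \eqref{eq:abp}. In the middle term, expand $j_1$ and use $|Q\zeta|\le2\|\zeta\|_\infty$ together with
\[
|\av{q_\zeta\Delta\xi}|\le2\big(\|\zeta\|_\infty\cH(\zeta)\big)^{1/2}\|\Delta\xi\|_2\le\eps\cH(\zeta)+\eps^{-1}\|\zeta\|_\infty\|\Delta\xi\|_2^2\ .\qedhere
\]
\end{proof}

For a positive periodic measure $\omega$ and $r>0$, define
\begin{gather*}
S_\omega(r)=\Big\langle\int e^{-|\cdot-z|^2/4r}d\omega(z),\,\omega\Big\rangle=4\pi r\sum_k|\hat\omega(k)|^2e^{-r|k|^2}\ ,\\
V_\omega(r)=S_\omega(r)-4\pi r\bar\omega^2=4\pi r\|e^{r\Delta/2}\omega-\bar\omega\|_2^2\ .
\end{gather*}
The quantity $S_\omega(r)$ increases with $r$ and with $\omega$. If $\omega\le\nu$ with $\nu$ admissible, then keeping only the diagonal and applying Cauchy--Schwarz gives $S_\omega(r)\ge\bar\omega^2$. This is the positivity argument of Cassels and Montgomery \cite{Mont}. In the other direction, a bound on the transport cost limits the variance; compare \cite{HL}.

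\begin{lem}\label{lem:var}
Let $u$ be periodic with $\av{|u|^2}\le W$, and put $\nu^j=(\mathrm{id}+u)_\#(\one_{|u|\le2^j}\Leb)$. Then $\av{1,\nu^j}\ge1-W4^{-j}$ and $V_{\nu^j}(r)\le CW(1+r4^{-j})$.
\end{lem}
\begin{proof}
The first claim is Chebyshev's inequality. For the second, let $a=\min(\sqrt r,2^j)$ and write
\[
\nu^j-1=\big[(\mathrm{id}+u)_\#\one_{|u|\le a}-\one_{|u|\le a}\big]-\one_{|u|>a}+\lambda\ ,\qquad \lambda=(\mathrm{id}+u)_\#\one_{a<|u|\le2^j}\ .
\]
After applying $e^{r\Delta/2}$, the bracket is bounded pointwise by $Cr^{-1/2}e^{r\Delta}|u|$, so its squared norm is at most $CW/r$. The second term has squared norm at most $W/a^2$.

The measure $\lambda$ vanishes unless $a=\sqrt r$. In that case, let $X$ be the set whose mass $\lambda$ sends into a ball $B=B_{\sqrt r}(x)$. On $X$ we have $|y-x|\le2|u(y)|$, so $\int_X|u|^2\ge c|X|^2=c\lambda(B)^2$. Averaging over $x$ gives $\av{\lambda(B_{\sqrt r}(\cdot))^2}\le CrW$. The heat kernel is bounded by a summable combination of translates of $r^{-1}\one_{B_{\sqrt r}}$, and therefore $\|e^{r\Delta/2}\lambda\|_2^2\le CW/r$.
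\end{proof}

\section{Irregularities of Discrete Measures}\label{sec:irr}

Let $e_\theta=(\cos\theta,\sin\theta)$, and let $\E$ denote the average over $\theta$. For $p\ge0$ put
\[
g_{p,\theta}(z)=(2^{-p}z\cdot e_\theta,\ 2^pz\cdot e_\theta^\perp)\ ,\qquad c_0=\frac{\log4}{4\pi}\ .
\]
The matrix $g_{p,\theta}$ has determinant one and condition number $4^p$. We will show that almost every length scale $2^j$ with $0\le j\le p$ contributes $c_0$ to $\E\cW(g_{p,\theta}\nu)$, for most $p$.

\subsection{Large fluctuations are one-dimensional}

Fix a real function $K$ with $\hat K\in C_c^\infty(\{|k|<k_0,\ k_2\ne0\})$. For periodic $h$ and $\ell\ge1$, let $X_{\ell,\theta}h$ be the convolution of $K$ with $y\mapsto h(\ell y_1e_\theta+y_2e_\theta^\perp)$. It depends only on the frequencies $|k|\le k_0$ of $h$. For each $k$, the set of angles with $\hat K(\ell k\cdot e_\theta,k\cdot e_\theta^\perp)\ne0$ has measure at most $C(K)/\ell$. Plancherel's theorem and the Sobolev inequality thus give
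\begin{equation}\label{eq:L2}
\E\big\langle\|X_{\ell,\theta}h\|^2_{C^2(B_R(\cdot))}\big\rangle\le C(K,R)\,\|h\|_2^2/\ell\ .
\end{equation}
Given $R,\eta>0$, consider the points $y$ for which $X_{\ell,\theta}h$ is at distance more than $\eta$, in $C^1(B_R(y))$, from every ridge function. Let $\bad(\ell)$ be their density, averaged over $\theta$. By \eqref{eq:L2}, $\ell\,\bad(\ell)\le C(K,R,\eta)\|h\|_2^2$. The next lemma improves this for most $\ell$. Its first step is a decomposition by convex duality and energy increments, of the kind described in \cite{Gowers}.

\begin{lem}\label{lem:ridge}
If $\mathcal L\subset[1,\infty)$ consists of $n$ consecutive powers of $4$, then
\[
\sum_{\ell\in\mathcal L}\ell\,\bad(\ell)\le C(K,R,\eta)\,n^{3/4}\|h\|_2^2\ .
\]
\end{lem}
\begin{proof}
In this proof constants depend on $K,R,\eta$, and angles are taken modulo $\pi$. We may assume that $h$ lies in the finite dimensional space $\mathcal V$ of real functions with the given periods and with frequencies $|k|\le k_0$.

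\emph{Step 1: decomposition.} Fix an even function $\phi$ with $\hat\phi\in C_c^\infty(\R)$ and $\hat\phi=1$ on $[-k_0,k_0]$. Put $M_{\ell,\theta}r(z)=\int r(z+\ell xe_\theta)\phi(x)dx$. For a small constant $\delta$, the closed convex sets
\[
\mathcal K_\ell=\{r\in\mathcal V:\ \|M_{\ell',\theta}r\|_\infty\le\delta\ \text{ for all $\theta$ and all }\ell'\in\mathcal L,\ \ell'\ge\ell\}
\]
increase with $\ell$. Let $r_\ell$ be the orthogonal projection of $h$ onto $\mathcal K_\ell$. Divide $\mathcal L$ into $O(\sqrt n)$ windows $\{\ell_-,\dots,\ell_+\}$, each with at most $\sqrt n$ elements. Since $\|r_{\ell_+}-r_{\ell_-}\|_2^2\le\|h-r_{\ell_-}\|_2^2-\|h-r_{\ell_+}\|_2^2$, we have
\begin{equation}\label{eq:incr}
\sum_{\text{windows}}\|r_{\ell_+}-r_{\ell_-}\|_2^2\le\|h\|_2^2\ .
\end{equation}
Fix a window. The constraints defining $\mathcal K_{\ell_+}$ form a compact family, and $0$ satisfies them strictly. Hence $h-r_{\ell_+}$ is a finite nonnegative combination of the normals to active constraints. That is,
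\[
\av{(h-r_{\ell_+})v}=\sum_ic_iM_{\ell_i,\theta_i}v(z_i)\quad(v\in\mathcal V)\ ,\qquad \ell_i\ge\ell_+\ ,
\]
and the choice $v=r_{\ell_+}$ gives $\delta\sum_i|c_i|\le\|h\|_2^2$. Let $h_i$ be the periodic signed measure with $\av{v,h_i}=c_iM_{\ell_i,\theta_i}v(z_i)$ for all continuous periodic $v$. It is carried by translates of a line of direction $e_{\theta_i}$. For $\ell$ in the window,
\begin{equation}\label{eq:three}
X_{\ell,\theta}h=X_{\ell,\theta}r_{\ell_-}+X_{\ell,\theta}(r_{\ell_+}-r_{\ell_-})+\sum_iX_{\ell,\theta}h_i\ .
\end{equation}
The first term equals $X_{\ell,\theta}M_{\ell_-,\theta}r_{\ell_-}$. Its $C^1$ norm is therefore at most $\eta/3$ if $\delta$ is small enough. By \eqref{eq:L2} and \eqref{eq:incr}, the points where the second term exceeds $\eta/3$ in $C^1(B_R(y))$ contribute at most $C\sqrt n\|h\|_2^2$ to the whole sum.

\emph{Step 2: a single line.} The frequencies of $h_i$ satisfy $|k\cdot e_{\theta_i}|\le C/\ell$. Hence $X_{\ell,\theta}h_i=0$ unless $|\theta_i-\theta|\le C_1/\ell$, in which case we call $i$ \emph{active}. Let $F_i$ be the sum over all periods of the translates of
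\[
z\mapsto\frac{|c_i|\,\mathsf A}{\ell_i}\Big(1+\frac{|(z-z_i)\cdot e_{\theta_i}|}{\ell_i}\Big)^{-2}\big(1+|(z-z_i)\cdot e_{\theta_i}^\perp|\big)^{-2}\ ,
\]
where $\mathsf A$ is the area of a period cell. Then $\av{F_i}=4|c_i|$, and $F_i$ does not depend on $\ell$ or $\theta$.

For active $i$, a rectangle of size $\ell\times1$ with direction $\theta$ is comparable to one with direction $\theta_i$. Write $z=\ell y_1e_\theta+y_2e_\theta^\perp$ and $v_i=(\cos(\theta_i-\theta),\ell\sin(\theta_i-\theta))$. The rapid decay of $K$ and $\phi$ gives
\[
\|X_{\ell,\theta}h_i\|_{C^2(B_R(y))}\le CF_i(z)\ ,\qquad
\|\partial_{v_i}X_{\ell,\theta}h_i\|_{C^1(B_R(y))}\le C\frac{\ell}{\ell_+}F_i(z)\ .
\]
For the second bound, $v_i$ corresponds to the vector $\ell e_{\theta_i}$, so the derivative can be moved onto $\phi$.

\emph{Step 3: crossings.} Suppressing $z$, put
\[
F=\sum_{|\theta_i-\theta|\le3C_1/\ell}F_i\ ,\qquad G=\sum_{i,i'\text{ active}}F_iF_{i'}\,\ell|\theta_i-\theta_{i'}|\ .
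\]
If $|v|\ge1$, any function $\xi$ is within $C\|\partial_v\xi\|_{C^1(B_R)}$ of a ridge function in $C^1(B_R)$: compose $\xi$ with the projection onto the diameter perpendicular to $v$. Apply this to the last term of \eqref{eq:three} with $v=v_{i'}$, and average over active $i'$ with weights proportional to $F_{i'}$. With $F'=\sum_{i\text{ active}}F_i$, the distance of that term to the ridge functions is at most
\[
C\min\big(F',\ G/F'+F\ell/\ell_+\big)\le C\big(\sqrt G+F\ell/\ell_+\big)\ .
\]
Let $H=n^{1/4}$. If $i$ is active and $F\le H$, then the arc of radius $2C_1/\ell$ about $\theta_i$ carries total weight $\sum F_{i'}\le H$. For fixed $i$ these arcs are nested. Also, the sum of $\ell|\theta_i-\theta_{i'}|$ over those $\ell$ for which it is at most $2C_1$ is bounded. Therefore, for every $z$,
\[
\sum_{\ell\in\text{window}}\ell\,\E\big[G\one_{F\le H}\big]\le CH\sum_iF_i\ .
\]
Moreover $\ell\,\E\av F\le C\|h\|_2^2$. Finally, $H\ell/\ell_+$ exceeds a given small constant for only $O(1+\log H)$ values of $\ell$ in the window, and for these we use the bound preceding the lemma. By Markov's inequality, the last term of \eqref{eq:three} contributes at most $C(H+\sqrt n/H)\|h\|_2^2$ per window. Summing over the windows completes the proof.
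\end{proof}

\subsection{Regular scales}

Let $P$ be a large integer, and let $\nu$ be admissible with $\cW(\nu)<P^3$. Fix a displacement $u$ for $\nu$ with $\av{|u|^2}\le P^3$, and define $\nu^j$ as in Lemma~\ref{lem:var}. All terms $o(\cdot)$ in this section refer to $P\to\infty$ and are uniform in $\nu$ and in the pairs considered.

Let $n=\lceil\sqrt P\rceil$. To a pair of integers $0\le j\le p\le P$ we attach
\[
T=4^j\ ,\qquad w=2^{j-p}\ ,\qquad \omega=\nu^{j^*}\ ,\qquad s=S_\omega(w^2)\ ,
\]
where $j^*$ is the multiple of $n$ in $(j+n,j+2n]$. The sequence $s_p(j)=S_{\nu^j}(4^{j-p})$ is nondecreasing in $j$, and it lies in $[\frac12,CP^3]$ for $n\le j\le p$. Call $(p,j)$ \emph{regular} if
\[
4n\le j\le p-4n\qquad\text{and}\qquad s_p(j+2n)\le(1+P^{-1/4})\,s_p(j-2n)\ .
\]
Summing the increments of $\log s_p$ shows that, for each $p$, only $O(P^{3/4}\log P)$ values of $j$ are not regular. For a regular pair we have $s\ge1-o(1)$, and monotonicity gives
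\begin{equation}\label{eq:flat}
S_{\nu^{j'}}(r)=(1+o(1))s\qquad\text{for }|j'-j|\le2n\ ,\quad4^{-2n}\le r/w^2\le4^{2n}\ .
\end{equation}

\begin{lem}\label{lem:spec}
Let $(p,j)$ be regular and let $P$ be large.
\begin{enumerate}
\item[(i)] If $a\ge b>0$, $b\le2^nw$, $ab\le2^nT$ and $4^{p'}=a/b$, then $\E V_{g_{p',\theta}\omega}(ab)\le2s$.
\item[(ii)] For each fixed $\psi\in C_c(\{k_2\ne0\})$,
\[
\frac Ts\,\E\sum_k\psi(2^jk)\,|\widehat{g_{p,\theta}\omega}(k)|^2=\frac1{4\pi^2}\int\psi+o(1)\ .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $r_\theta=a^2\cos^2\theta+b^2\sin^2\theta$. By the Fourier formula for $V$, the left-hand side equals $\E[V_\omega(r_\theta)\,ab/r_\theta]$. The weight $ab/r_\theta$ has mean one, and it gives mass at most $C2^{-n}$ to $\{r_\theta>4^nb^2\}$. By Lemma~\ref{lem:var}, this set contributes at most $CP^3(2^{-n}+ab\,4^{-j^*})=o(1)$. Elsewhere $V_\omega(r_\theta)\le(1+o(1))s$, by \eqref{eq:flat}.

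(ii) Let $\Sigma=\frac{w^2}s\sum_k|\hat\omega(k)|^2\delta_{w|k|}$. By \eqref{eq:flat}, $\int e^{-rx^2}d\Sigma(x)\to\frac1{4\pi r}$ for every $r>0$. The continuity theorem for Laplace transforms gives $\Sigma\to x\,dx/2\pi$ vaguely. With $\ell=4^p$, so that $T=\ell w^2$, the left-hand side of (ii) is $\int\ell\,\E\psi(\ell x\cos\theta,x\sin\theta)\,d\Sigma(x)$. The integrand is supported in a fixed compact subset of $(0,\infty)$. It converges uniformly to $\frac1{2\pi x}\int_\R[\psi(k_1,x)+\psi(k_1,-x)]dk_1$.
\end{proof}

We next show that very dense rectangles carry little of the variance. The proof combines a two-ends reduction, as in \cite{Wolff}, with a comparison between thin and thick rectangles; see \cite{GSW} for a related use of thickening.

\begin{lem}\label{lem:tail}
Fix $L$, and fix $H$ larger than an absolute constant. Let $(p,j)$ be regular, let $j-L<l\le j$, and put $\varrho_l(y)=4^{-l}g_{p,\theta}\omega(y+[-2^l,2^l]^2)$. For large $P$,
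\[
\E\av{\varrho_l^2\one_{\varrho_l>H}}\le\frac{Cs}{H4^l}\ .
\]
\end{lem}
\begin{proof}
Let $M_{a,b}(z,\theta)$ be the $\omega$-mass of the rectangle centered at $z$, with half-length $a$ in direction $e_\theta$ and half-width $b$. We first claim that there is an absolute constant $C_0$ such that, for $a,b$ as in Lemma~\ref{lem:spec}(i),
\begin{equation}\label{eq:rich}
\E\av{M_{a,b}\one[M_{a,b}\ge C_0ab],\omega}\le Cs\ .
\end{equation}
Indeed, a rectangle centered at $z$ is contained in the doubled rectangle centered at any of its points. Averaging over those points bounds the left-hand side by $(ab)^{-1}\E\av{M_{2a,2b}^2\one[M_{2a,2b}\ge C_0ab]}$. In the coordinates $g_{p',\theta}$ we have $M_{2a,2b}\le Cab\,\varrho$, where $\varrho=e^{ab\Delta/2}g_{p',\theta}\omega$. If $C_0$ is large, then $\varrho\ge2$ on the set in question, so $\varrho^2\le4(\varrho-\bar\omega)^2$ there. Lemma~\ref{lem:spec}(i) now gives \eqref{eq:rich}.

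Take $a=2^{l+1+p}$, $b=2^{l+1-p}$ and $M=M_{a,b}$. By the same containment, and after replacing $H$ by $4H$, it suffices to show
\begin{equation}\label{eq:richer}
\E\av{M\one[M\ge Hab],\omega}\le Cs/H\ .
\end{equation}
Fix $z$. Let $B=B_{P^5b}(z)$ and $d_k=2^{1-k}a$. For $k\ge0$ with $d_k\ge P^5b$, let $U_k(\theta)$ be the part of the rectangle at distance between $d_k/2$ and $d_k$ from $z$. Either $\omega(B)\ge M/2$, or $\omega(U_k(\theta))\ge M/(4(k+1)^2)$ for some $k$. Hence
\begin{equation}\label{eq:ends}
M\one[M\ge Hab]\le2\omega(B)\one[\omega(B)\ge Hab/2]+\sum_k4(k+1)^2\omega(U_k(\theta))\one_{\Theta_k}(\theta)\ ,
\end{equation}
where $\Theta_k=\{\theta:\omega(U_k(\theta))\ge Hab/(4(k+1)^2)\}$.

Consider the first term. We have $\nu^{j-2n}(B)\le\pi(2^{j-2n}+1)^2\le Hab/4$, so this term is at most $4(\omega-\nu^{j-2n})(B)$. Its mean against $\omega$ is at most $C(S_\omega-S_{\nu^{j-2n}})(P^{10}b^2)$, which is $o(s)$ by \eqref{eq:flat}.

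For the other terms, let $U_k^*=\bigcup_{\theta\in\Theta_k}U_k(\theta)$. A given point lies in $U_k(\theta)$ for a set of angles of measure at most $Cb/d_k$. Therefore $\E[\omega(U_k(\theta))\one_{\Theta_k}]\le Cb\,\omega(U_k^*)/d_k$.

Put $b_k=cH(k+1)^4b$. If $c$ is small and $H$ is large, then
\[
2b\le b_k\le P^5b\ ,\qquad C_0d_kb_k\le\frac{Hab}{4(k+1)^2}\ .
\]
If $\theta\in\Theta_k$ and $|\theta'-\theta|\le b_k/(2d_k)$, the rectangle with half-sides $d_k,b_k$ and direction $\theta'$ contains $U_k(\theta)$. Its mass is thus at least $C_0d_kb_k$. Each point of $U_k^*$ lies in such a rectangle for a set of angles of measure at least $b_k/d_k$. Consequently,
\[
\E[\omega(U_k(\theta))\one_{\Theta_k}]\le C\frac b{b_k}\,\E\big[M_{d_k,b_k}\one[M_{d_k,b_k}\ge C_0d_kb_k]\big]\ .
\]
By \eqref{eq:rich}, the sum in \eqref{eq:ends} contributes at most $Cs\sum_k(k+1)^2b/b_k\le Cs/H$. This proves \eqref{eq:richer}.
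\end{proof}

\subsection{Test functions}

As in \cite{CLPS,AST}, we test against a smoothed solution of the Poisson equation. We use one such function for each block of $L$ dyadic scales.

\begin{prop}\label{prop:block}
Fix $0<\eps<\frac12$ and a large integer $L$. For all but $o(P^2)$ pairs $0\le j\le p\le P$, there are smooth functions $\zeta=\zeta_\theta$, with the periods of $g_{p,\theta}\nu$, such that
\begin{gather}
\|\zeta\|_\infty\le L^5T\ ,\qquad\E\|\zeta\|_2^2\le CT\ ,\qquad\E\|D^2\zeta\|_2^2\le CL4^L/T\ ,\label{eq:size}\\
\E\av{\zeta,g_{p,\theta}\nu-1}\ge(1-\eps)c_0L-C_\eps\ ,\label{eq:pair}\\
\E\cH(\zeta)\le(1+C\eps)c_0L+3\ .\label{eq:cost}
\end{gather}
Here $C_\eps$ depends only on $\eps$.
\end{prop}
\begin{proof}
We may assume that $(p,j)$ is regular, and we write $g=g_{p,\theta}$. Choose an even function $\beta\ge0$ in $C_c^\infty(\{\frac12<|k|<2,\ k_2\ne0\})$ such that $\sum_{l\in\mathbb Z}\beta(2^lk)\le1$ and
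\[
(1-\eps)c_0\le\frac1{4\pi^2}\int\frac{\beta(k)}{|k|^2}dk\le c_0\ .
\]
Let $\chi(x)=\max(-L^5T,\min(x,L^5T))$ and $t_0=4^{-L}T$. Define
\[
\xi=\sum_{j-L<l\le j}\xi_l\ ,\qquad\hat\xi_l(k)=\frac{\beta(2^lk)}{s|k|^2}\,\widehat{g\omega}(k)\ ,\qquad\zeta=e^{t_0\Delta}\chi(\xi)\ .
\]
Lemma~\ref{lem:spec}(ii), together with $s\ge1-o(1)$, gives
\begin{equation}\label{eq:lin}
\E\|\nabla\xi\|_2^2\le c_0L+o(1)\ ,\qquad\E\|\xi\|_2^2\le CT\ ,\qquad\E\av{e^{t_0\Delta}\xi,g\omega}\ge(1-\eps)c_0L-C\ .
\end{equation}
The first two bounds imply \eqref{eq:size}.

\emph{Proof of \eqref{eq:pair}.} The set $Z=\{|\xi|>L^5T\}$ satisfies $\E\av{\one_Z}\le C/(L^{10}T)$. Since $\beta(k)/|k|^2$ is the transform of a Schwartz function,
\[
2^{-l}|\xi_l|+|\nabla\xi_l|\le\frac{C_\eps2^l}s\sum_{v\in\mathbb Z^2}(1+|v|)^{-3}\varrho_l(\cdot+2^lv)\ .
\]
Split $\varrho_l$ at height $L^3$ and apply Lemma~\ref{lem:tail}. This gives
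\[
\E\big\|(2^{-l}|\xi_l|+|\nabla\xi_l|)\one_Z\big\|_2^2\le\frac{C_\eps4^l}{s^2}\Big(\frac{L^6}{L^{10}T}+\frac s{L^34^l}\Big)\le\frac{C_\eps}{sL^3}\ .
\]
Summing over $l$, the function $r=\xi-\chi(\xi)$ satisfies $\E[\|\nabla r\|_2^2+\|r\|_2^2/T]\le C_\eps/(sL)$. On the other hand, $1-e^{-x}\ge x/(1+x)$ and Lemma~\ref{lem:spec}(i) give
\[
\E\sum_{k\ne0}\frac{e^{-2t_0|k|^2}}{|k|^2+1/T}|\widehat{g\omega}(k)|^2\le\int_{t_0}^{2T}\frac{\E V_{g\omega}(t)}{4\pi t}dt\le CsL\ .
\]
By Cauchy--Schwarz, $\E|\av{e^{t_0\Delta}r,g\omega-\bar\omega}|\le C_\eps$. Finally, replacing $g\omega-\bar\omega$ by $g\nu-1$ changes the pairing with $\zeta$ by at most $2L^5TP^34^{-j^*}=o(1)$. Now \eqref{eq:pair} follows from \eqref{eq:lin}.

\emph{Proof of \eqref{eq:cost}.} Put $\tilde\xi(y)=\xi(2^jy)/T$. Then $\tilde\xi=X_{\ell,\theta}h$, where
\[
\ell=4^p\ ,\qquad\hat K(k)=|k|^{-2}\sum_{-L<l\le0}\beta(2^lk)\ ,\qquad k_0=2^{L+1}\ ,
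\]
and $h$ is the part with frequencies $|k|\le k_0$ of the dilated density $\omega(w\,\cdot)/s$. The definition of $s$ gives $\|h\|_2^2\le C(L)/w^2$. Recall that $T=\ell w^2$.

Let $H=L^5$, $R_0=2\sqrt H/\eps$ and $R=(1+\eps)R_0$. Let $\tilde\zeta$ be $\tilde\xi$ truncated at $\pm H$, so that $\cH(\zeta)\le T\cH(\tilde\zeta)$ by \eqref{eq:dual} and scaling. For $0<\eta<\eps$, we bound $I(y)=\int_{B_{R_0}(y)}q_{\tilde\zeta}$ in three cases.
\begin{enumerate}
\item[(a)] If $\|\tilde\xi\|_{C^2(B_R(y))}\le\eps$, Taylor's formula gives $I(y)\le(1-\eps)^{-1}\int_{B_R(y)}|\nabla\tilde\xi|^2$.
\item[(b)] Suppose that (a) fails and that $\tilde\xi$ is within $\eta$ of a ridge function in $C^1(B_R(y))$. Truncate that function at $\pm H$ and apply Lemma~\ref{lem:1d}. This gives $I(y)\le(1+\eps)\int_{B_R(y)}|\nabla\tilde\xi|^2+C\eta R^2$.
\item[(c)] In the remaining case, $I(y)\le4H|B_{R_0}|$.
\end{enumerate}
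By \eqref{eq:L2}, the points where (a) fails have average density at most $C(\eps,L)/T$. Averaging over $y$ and $\theta$, we obtain
\[
\E\cH(\zeta)\le(1+C\eps)\E\|\nabla\xi\|_2^2+C(\eps,L)\eta+4HT\,\bad(\ell)\ .
\]
Fix $\eta$ so that the second term is at most one.

It remains to bound the third term. Group the pairs $(p,j)$ according to the values of $p-j$ and $j^*$. The pairs in one group share $\omega$, $w$, $s$ and $h$, and their values of $\ell$ are at most $n$ consecutive powers of $4$. By Lemma~\ref{lem:ridge}, the third term exceeds one for only $O(n^{3/4})$ regular pairs in each group. There are $O(P^2/n)$ groups, so \eqref{eq:cost} holds for all but $o(P^2)$ pairs.
\end{proof}

\begin{thm}\label{thm:irr}
For every $0<\eps<\frac12$ there is $P_0$ with the following property. Let $P\ge P_0$ be an integer, and let $I=\mathbb Z\cap((1-\eps)P,P]$. Then every admissible $\nu$ satisfies either $\cW(\nu)\ge P^3$ or
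\begin{equation}\label{eq:irr}
\boxed{\frac1{|I|}\sum_{p\in I}\E\cW(g_{p,\theta}\nu)\ge(1-C\eps)\,\frac{\log4^P}{4\pi}\ .}
\end{equation}
In particular, the maximum of $\cW(g\nu)$ over $g\in SL_2(\R)$ of condition number at most $K$ is at least $(\frac1{4\pi}-o(1))\log K$ as $K\to\infty$, uniformly in $\nu$.
\end{thm}
\begin{proof}
Assume that $\cW(\nu)<P^3$. Take $L$ large in terms of $\eps$, and let $L'=L+\lceil\sqrt L\rceil$. For each $p$, let $b_p$ be the number of values of $j$ excluded in Proposition~\ref{prop:block}, so that $\sum_pb_p=o(P^2)$. Some residue class modulo $L'$ contains at least $(p-b_p)/L'$ of the remaining values.

Add the corresponding functions $(1-\eps)\zeta$ in order of decreasing $j$. When the function with parameter $T$ is added, \eqref{eq:size} shows that the sum $\xi$ of the preceding ones satisfies $\E\|D^2\xi\|_2^2\le CL4^{-\sqrt L}/T$. The average error in Lemma~\ref{lem:add} is therefore at most
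\[
C\sqrt L\,2^{-\sqrt L}+C\eps^{-2}L^64^{-\sqrt L}\le1\ .
\]
Insert the full sum in \eqref{eq:dual}, and use \eqref{eq:pair} and \eqref{eq:cost}. We obtain
\[
\E\cW(g_{p,\theta}\nu)\ge\frac{p-b_p}{L'}\big((1-C\eps)c_0L-C_\eps\big)\ .
\]
Averaging over $p\in I$ proves \eqref{eq:irr}. For the last statement, take $P=\lfloor\log_4K\rfloor$.
\end{proof}

\section{The Matching Upper Bound}\label{sec:upper}

For a lattice $\Lambda$ of covolume one, let $G(\Lambda)=\av{\mathrm{dist}(\cdot,\Lambda)^2}$. A lattice has equal Voronoi weights for every quadratic form, so it can be shared by all the terms of $J$. We find a good one by the classical method of averaging over lattices \cite{Siegel}.

\begin{lem}\label{lem:lattice}
Let $\bar\kappa_m=\frac1{4\pi}\log m+C\log\log(m+2)$, with $C$ large enough. For all $g_1,\dots,g_m\in SL_2(\R)$ and $\alpha_i>0$, there is a lattice $\Lambda$ of covolume one with $\sum_i\alpha_iG(g_i\Lambda)\le\bar\kappa_m\sum_i\alpha_i$.
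\end{lem}
\begin{proof}
Let $x(\Lambda)^{-1/2}$ be the length of a shortest nonzero vector of $\Lambda$. A rectangle with sides $x^{-1/2}$ and $x^{1/2}$ is a fundamental domain, so $G\le(x+1/x)/12$. Under the invariant probability measure on lattices, $x$ is the height in the standard fundamental domain of the modular group. Thus $x\ge\sqrt3/2$, and $x$ has density $3/(\pi x^2)$ on $[1,\infty)$.

Put $X=m(2+\log m)$. The mean of $G\one_{x\le X}$ is at most $\frac1{4\pi}\log X+C$. The event that $x(g_i\Lambda)\le X$ for every $i$ has probability at least $1-1/(2+\log m)$. Conditioning on this event gives the result.
\end{proof}

Write $W_A^2$ for the optimal transport cost associated with $A(y-z)\cdot(y-z)$.

\begin{lem}\label{lem:square}
Let $A_1,\dots,A_m$ be positive definite, and let $Q$ be the unit square. There are probability measures $\nu_n$ on $Q$, with at most $n$ atoms, such that
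\[
\limsup_{n\to\infty}\ n\sum_iW_{A_i}^2(\Leb_Q,\nu_n)\le\bar\kappa_m\sum_i\sqrt{\det A_i}\ .
\]
The bound is uniform when the $A_i$ range over a compact set of positive definite matrices.
\end{lem}
\begin{proof}
Write $A_i=\alpha_ig_i^Tg_i$ with $g_i\in SL_2(\R)$, and take $\Lambda$ from Lemma~\ref{lem:lattice}. Choose a smooth $\chi$, compactly supported in the interior of $Q$, with $0\le\chi\le1-\delta$ and $\int\chi\ge1-2\delta$. Let $z_i(y)$ be the point of $h\Lambda$ nearest to $y$ for the form $A_i$. The map $z_i$ sends the density $\chi\circ z_i$ to $h^2\sum_{z\in h\Lambda}\chi(z)\delta_z$, which does not depend on $i$. Its cost is at most $(1+o(1))h^2\alpha_iG(g_i\Lambda)$ as $h\to0$.

The function $\phi_i=\chi\circ z_i-\chi$ is $O(h)$. It has mean $O(h^2)$ on each Voronoi cell, because the cells are centrally symmetric. Its integral $c_h=O(h^2)$ is independent of $i$. Poincar\'e's inequality on each cell gives $\|\phi_i-c_h\|_{\dot H^{-1}(Q)}=O(h^2)$. We now use the inequality $W_2(\Leb_Q,\varrho)\le2\|\varrho-1\|_{\dot H^{-1}(Q)}$, valid for probability densities $\varrho$ on $Q$ \cite{Peyre}. It shows that $\chi\circ z_i+(1-\chi-c_h)$ is within $O(h^2)$ of $\Leb_Q$.

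The second summand is positive, is independent of $i$, and has mass at most $3\delta$. Send it to a square grid of $\sqrt\delta\,h^{-2}$ points, at cost $O(\sqrt\delta\,h^2)$. The total number of atoms is at most $(1+\sqrt\delta+o(1))h^{-2}$. Let $h\to0$ and then $\delta\to0$. Uniformity follows by passing to a finite net, since $A\le(1+\delta)A'$ implies $W_A^2\le(1+\delta)W_{A'}^2$.
\end{proof}

\begin{thm}\label{thm:upper}
For all data as in Section~\ref{sec:prelim}, $\limsup_{N\to\infty}NE_N\le\bar\kappa_m\cD$.
\end{thm}
\begin{proof}
Let $a_i(y,z)=2\lambda_i[\varphi_i(z)-\varphi_i(y)-\nabla\varphi_i(y)\cdot(z-y)]$. Given couplings $\gamma_i\in\Gamma(\bar\nu,\nu)$, transport $\rho_i$ to $\nu$ by $(\nabla\varphi_i,\mathrm{id})_\#\gamma_i$. Expanding the squares gives
\begin{equation}\label{eq:bregman}
J(\nu)-J(\bar\nu)\le\sum_i\int a_i\,d\gamma_i+\int\sigma\,d\nu\ .
\end{equation}
Also $\sum_ia_i(y,z)+\sigma(z)=|z-y|^2$ for $\bar\nu$-a.e.\ $y$.

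Almost every $y_0\in\{f>0\}$ is a Lebesgue point of $f$ at which Alexandrov's theorem gives
\[
a_i(y,z)=\lambda_iD^2\varphi_i(y_0)(z-y)\cdot(z-y)+o(|y-y_0|^2+|z-y_0|^2)\ ,\qquad\sigma(z)=o(|z-y_0|^2)\ .
\]
By the theorems of Lusin and Egorov, these limits are uniform on a compact set $\Omega$ with $\bar\nu(\Omega)\ge1-\delta$. We may also assume that on $\Omega$ the function $f$ is continuous and positive, and that the $D^2\varphi_i$ are continuous and positive definite.

Tile the plane by squares of area $R/N$, where $R$ is large and fixed. In each square $Q$ meeting $\Omega$, choose $y_Q\in Q\cap\Omega$. Apply Lemma~\ref{lem:square}, rescaled to $Q$ and to the mass $\bar\nu(Q)$, with
\[
A_i=\lambda_iD^2\varphi_i(y_Q)\ ,\qquad n_Q=\big\lfloor R\sqrt{(f\mathsf d)(y_Q)/\cD}\big\rfloor\ .
\]
Changing the first marginals from uniform to $\bar\nu|_Q$ moves mass $o(|Q|)$ within $Q$. The contribution of $Q$ to \eqref{eq:bregman} is therefore at most $(1+\delta)\bar\kappa_m(f\mathsf d)(y_Q)|Q|^2/n_Q+o(|Q|^2)$. Summing over these squares, we use at most $(1+o(1))N$ points and pay at most $(1+2\delta+o(1))\bar\kappa_m\cD/N$.

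The remaining mass is at most $\delta$. Send it to a grid of $\sqrt\delta N$ points, by the same map for every $i$. This costs $O(\sqrt\delta/N)$, with a constant depending only on the support of $f$. Since $E_N$ is nonincreasing in $N$, letting $\delta\to0$ completes the proof.
\end{proof}

\section{Extremal Examples}\label{sec:ex}

The lower bound is attained with equal weights and with uniform measures on parallelograms of equal area.

\begin{thm}\label{thm:main}
As $m\to\infty$,
\[
\boxed{\kappa_m=\Big(\frac1{4\pi}+o(1)\Big)\log m\ .}
\]
More precisely, $\kappa_m\le\frac1{4\pi}\log m+C\log\log(m+2)$ for every $m$. Conversely, given $\delta>0$ and $m$ large enough, there are uniform measures $\rho_1,\dots,\rho_m$ on parallelograms of equal area such that, with $\lambda_i=1/m$,
\[
E_N\ge\Big(\frac1{4\pi}-\delta\Big)\frac{\cD\log m}N\qquad\text{for every }N\ge1\ .
\]
\end{thm}
\begin{proof}
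The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix a small $\eps$. Let $P$ be the largest integer with $P^24^P\le m$, so that $\log4^P=(1+o(1))\log m$. With $I$ as in Theorem~\ref{thm:irr}, let $M=\lfloor m/(|I|+1)\rfloor\ge P4^P$.

Let $g_1,\dots,g_m$ consist of the matrices $g_{p,2\pi k/M}$, for $p\in I$ and $0\le k<M$, completed by copies of the identity. The proportion of these copies is at least $1/(2P)$ and tends to zero. By rotational symmetry, there is $\alpha>0$ such that the matrices $A_i=\alpha g_i^Tg_i$ average to the identity. Let $Q$ be the unit square and put $\rho_i=(A_i)_\#\Leb_Q$. We have
\[
|A_iy-z|^2=A_i(y-z)\cdot(y-z)+\big(|A_iy|^2-A_iy\cdot y\big)+\big(|z|^2-A_iz\cdot z\big)\ ,
\]
and the last bracket averages to zero over $i$. Hence
\begin{equation}\label{eq:exact}
J(\nu)-J(\Leb_Q)=\frac1m\sum_iW_{A_i}^2(\Leb_Q,\nu)\ .
\end{equation}
It follows that $\bar\nu=\Leb_Q$, $\nabla\varphi_i(y)=A_iy$ on $Q$, and $\cD=\alpha$.

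Let $\nu$ have at most $N$ atoms. Dilate by $\sqrt N$, multiply the masses by $N$, and extend periodically. This produces an admissible measure $\nu'$. The optimal maps in \eqref{eq:exact} extend periodically as well, so
\[
\frac N\cD\big(J(\nu)-J(\bar\nu)\big)\ge\frac1m\sum_i\cW(g_i\nu')\ .
\]
If $\cW(\nu')\ge P^3$, the copies of the identity alone contribute at least $P^2/2$. Otherwise \eqref{eq:irr} holds for $\nu'$. For $|\theta-\theta'|\le2\pi/M$ we have $\|g_{p,\theta}g_{p,\theta'}^{-1}\|\le1+2\pi/P$, and therefore
\[
\cW(g_{p,\theta}\nu')\le(1+2\pi/P)^2\,\cW(g_{p,\theta'}\nu')\ .
\]
The average over the $M$ chosen angles is thus at least $1-o(1)$ times the average over all angles. In both cases $\frac1m\sum_i\cW(g_i\nu')\ge(1-C\eps-o(1))\frac{\log m}{4\pi}$.
\end{proof}

\begin{rem}[The role of the weights]
Take $N$ independent uniform points in the example above, and allow each term of \eqref{eq:exact} its own Voronoi weights. The expected total is then asymptotic to $\cD/(\pi N)$ as $N\to\infty$, whatever the value of $m$. The logarithm is therefore caused by the common weights, that is, by market clearing. The lower bound applies to every measure with $N$ atoms, including those obtained from a regularized problem as in \cite{CNOP}.
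\end{rem}

\begin{rem}[The plane is critical]
In dimension $d\ge3$, transference bounds $G(\Lambda)$ by a constant times the inverse squared length of a shortest dual vector. This quantity has finite mean by Siegel's formula \cite{Siegel}. The analogue of Lemma~\ref{lem:lattice} therefore holds with a constant independent of $m$. The same is true in the plane when the exponent $2$ is replaced by any $r\in[1,2)$, since $x(\Lambda)^{r/2}$ is integrable.
\end{rem}

\begin{rem}[What is not determined]
Our results do not give the exact value of $\kappa_m$ for a fixed $m\ge2$, and the lower bound comes with no explicit error term. We also do not know whether independent random points, with optimized common weights, attain the constant $\frac1{4\pi}$ uniformly in the forms $A_i$.
\end{rem}

\end{document}
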